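# Optimal Logarithmic Regret for Sparse Linear Contextual Bandits under a Perturbed Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits with a $k$-sparse parameter $\theta^*\in\mathbb R^d$, where an adaptive adversary picks the contexts and Gaussian noise of scale $\gamma$ is added to them. Liu et al. (2020) gave the regret bound $\mathcal O(\sqrt{kT\log d})$ for this model. We prove that greedy play with a multi-stage Lasso has expected regret $\mathcal O(k\log(dT))$ when $\|\theta^*\|_2$ and the other problem parameters are fixed. The algorithm runs in polynomial time, and no margin or minimum-coefficient condition is needed. A matching lower bound shows that the minimax regret is $\Theta(\min\{T,k\log(dT)\})$ for $2\le k\le\sqrt d$. We also determine the cost of a small perturbation: as $\gamma\to0$, the optimal coefficient of $\log T$ grows as $\gamma^{-1}\sqrt{\log(1/\gamma)}$.

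## 1 Introduction

Smoothed analysis asks whether slight randomness in the contexts lets a bandit algorithm learn without exploring. Kannan et al. (2018) showed that it does for linear rewards, with regret $\tilde{\mathcal O}(\sqrt T)$. For sparse parameters, Liu et al. (2020) gave $\mathcal O(\sqrt{kT\log d})$ for the greedy online Lasso, with a constant of order $\gamma^{-2}$. Sivakumar et al. (2020) gave $\tilde{\mathcal O}(\gamma^{-1}\sqrt{kT\log d})$ for a preconditioned estimator.

The faster rates that we know of require contexts that are independent over time. Without sparsity, Raghavan et al. (2023) obtain Bayesian regret $\tilde{\mathcal O}(T^{1/3})$, and Kim and Oh (2024) obtain polylogarithmic regret. With sparsity and a margin condition, Lee et al. (2025) obtain $\mathcal O(k^2\log(dT)\log T)$. Ariu et al. (2022) obtain roughly $k^2\log d+k\log T$ if, in addition, no nonzero coefficient is small.

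In this paper we prove the optimal logarithmic rate against an adaptive perturbed adversary. The algorithm differs from the online Lasso in one respect: it solves the Lasso a few more times, each time removing the penalty from the coordinates that look large. This estimator is due to Zhang (2010).

The closest rate is that of Liu and Song (2025). For i.i.d. covariates and arm-specific parameters, they prove an upper bound $\mathcal O(k\log k\,\log(dT))$ and a lower bound $\Omega(k\log(dT))$. Their model is not a special case of ours. Our results differ from theirs in three ways. (1) The contexts may depend on the whole history and on $\theta^*$. (2) The algorithm is greedy throughout, does not know $k$, and loses no factor $\log k$. (3) The coefficient of $\log T$ is determined as a function of the perturbation size, the noise level, the signal norm and the number of arms.

## 2 Model and Methodology

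There are $m\ge2$ arms. In round $t$ the learner sees contexts $x_1^t,\dots,x_m^t\in\mathbb R^d$, plays an arm $a_t$ with context $z_t=x_{a_t}^t$, and receives
$$r^t=\langle z_t,\theta^*\rangle+\eta^t ,$$
where $\eta^t\sim\mathcal N(0,\sigma^2)$ is fresh noise and $\sigma>0$. The support $S$ of $\theta^*$ has size $k\ge1$. We write $\|\cdot\|$ for the Euclidean norm and $b=\|\theta^*\|$. The regret is
$$\mathcal R(T)=\sum_{t=1}^T\Big(\max_i\langle x_i^t,\theta^*\rangle-\langle z_t,\theta^*\rangle\Big).$$

**Definition 1 (Perturbed Adversary; Kannan et al., 2018).** In round $t$ the adversary, who knows $\theta^*$ and the entire past, chooses means with $\|\mu_i^t\|\le R$. The learner sees only $x_i^t=\mu_i^t+e_i^t$, where the $e_i^t$ are fresh independent draws from $\mathcal N(0,\Sigma)$ and $\gamma^2I\preceq\Sigma\preceq\chi\gamma^2I$.

Positive constants $c,C,c_1,C_1,\dots$ depend only on $\chi$. We use the abbreviations
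$$L=\log(em),\quad \kappa=\frac R\gamma+\sqrt L,\quad K=k+\kappa^2,\quad A=3\sqrt{\log(m\kappa)},\quad \ell_t=\log(3dt).$$
The tuning parameters are
$$\alpha=2^{-14}\frac{\gamma^2}{L},\qquad \lambda_t=8\sigma\gamma\sqrt{\chi t\ell_t},\qquad \tau_t=\frac{2\lambda_t}{\alpha t},\qquad N_t=\lceil\log_2(2\ell_t)\rceil .$$
They do not involve $k$, $R$, $b$ or $T$. After round $t$, let $X=[z_1,\dots,z_t]\in\mathbb R^{d\times t}$, and let $Y$ and $\eta$ be the vectors of rewards and noises.

> **Algorithm 1: Multi-Stage Online Lasso.** Set $\theta^1=0$. For $t=1,2,\dots$:
>
> 1. Play $a_t=\arg\max_i\langle x_i^t,\theta^t\rangle$. If $\theta^t=0$, play the arm with the largest first coordinate. Update $X$ and $Y$.
> 2. Set $J_1=\emptyset$. For $n=1,\dots,N_t$, compute
> $$\hat\theta_n\in\arg\min_\theta\ \tfrac12\|Y-X^\top\theta\|^2+\lambda_t\|\theta_{J_n^c}\|_1,\qquad J_{n+1}=\{j:|\hat\theta_{n,j}|>\tau_t\}.$$
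> 3. Set $\theta^{t+1}=\hat\theta_{N_t}$.

Each round solves $\mathcal O(1+\log\ell_t)$ convex programs. The design analysis of Liu et al. (2020) treats the perturbations of the played arms as i.i.d. Gaussian. Greedy selection biases them, so we prove the design properties directly.

### 2.1 Low Dimensional Case

The played context is spread out in every direction, even after selection.

**Lemma 1.** *Fix the means and $w\ne0$, and let $z$ be the context maximizing $\langle x_i,w\rangle$.*

*(a) We have $z=\nu+\zeta$, where $\zeta$ is a centered Gaussian with covariance at most $\chi\gamma^2I$, and $\|\nu\|\le R+\sqrt\chi\gamma\max_i|g_i|$ for independent standard normals $g_1,\dots,g_m$.*

*(b) For $v\ne0$, the density of $\langle z,v\rangle$ is at most $3\sqrt L/(\gamma\|v\|)$. Hence $\mathbb E\langle z,v\rangle^2\ge\gamma^2\|v\|^2/(108L)$.*

Splitting the perturbation along $w$ follows Kannan et al. (2018), and a second-moment bound of this order appears in Sivakumar et al. (2020). The density bound adapts the argument of Chernozhukov et al. (2015) for Gaussian maxima. Through Theorem 1 below, it gives $\lambda_{\min}(XX^\top)\ge\alpha t$ with high probability once $t\ge CL(d+\kappa^2)\log(3d)$.

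### 2.2 High Dimensional Case

For $t<d$ we need a restricted eigenvalue bound. Define a cone width and an exploration length by
$$\Lambda_t=\sqrt{\frac{c_1t}{L\log(3d)}},\qquad T_e=\lceil C_1LK\log(3d)\rceil .$$
The constant $c_1$ is fixed in the proof. We then take $C_1$ large enough that $\Lambda_t\ge24\sqrt K$ and $t\ge8\ell_t$ for all $t\ge T_e$.

**Theorem 1.** *For each $t\ge T_e$, with probability at least $1-2e^{-t/4}$, we have $\operatorname{tr}(XX^\top)\le C\gamma^2(d+\kappa^2)t$ and*
$$\|X^\top v\|^2\ge\alpha t\|v\|^2\quad\text{for all } v \text{ with } \|v\|_1\le\Lambda_t\|v\|.$$

The proof combines Lemma 1 with random rounding in the style of Maurey; compare Oliveira (2016).

## 3 Regret Analysis

Let $W_t=\sum_j|\theta_j^*|\,\mathbf 1\{|\theta_j^*|\le2\tau_t\}$ be the mass of the coefficients that are still too small to detect. In the following recovery bound, the error depends on $d$ only through them.

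**Lemma 2.** *For $t\ge T_e$ there is an event $\mathcal G_t$, determined by the first $t$ rounds, with $\mathbb P(\mathcal G_t^c)\le C(KL/t)^2$ and*
$$\Big(\mathbb E\big[\|\theta^{t+1}-\theta^*\|^4;\mathcal G_t\big]\Big)^{1/2}\le C\frac{\sigma^2L^2K}{\gamma^2t}+C\tau_tW_t .$$

The next lemma converts error into regret. Part (c) charges the regret to the prediction error of the *played* arm. This is what removes all powers of $R/\gamma$ from the coefficient of $\log T$.

**Lemma 3.** *Fix the means and $w\in\mathbb R^d$, and let $\Delta=w-\theta^*$. Let $z$ be the context chosen greedily under $w$, and let $\operatorname{reg}(w)$ be its expected regret. Then:*

*(a) $\operatorname{reg}(w)\le C\gamma\kappa\min\{b,\|\Delta\|\}$.*

*(b) $\operatorname{reg}(w)\le CA\gamma\kappa^2\|\Delta\|^2/b$.*

*(c) If $\|\Delta\|\le b/(8\sqrt\chi A\kappa^3)$, then $\operatorname{reg}(w)\le\dfrac{CA}{\gamma b}\,\mathbb E\langle z,\Delta\rangle^2$.*

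These lemmas lead to the main result.

**Theorem 2.** *Against every perturbed adversary and for every $T$, Algorithm 1 satisfies*
$$\mathbb E\mathcal R(T)\le C\gamma\kappa bT_e+C\min\left\{\frac{A\kappa^2L^2\sigma^2}{\gamma b}\big(k\ell_T+\kappa^2\log T\big),\ \ \sigma\kappa L\sqrt{T(k\ell_T+\kappa^2)}\right\}.\tag{1}$$
*It also satisfies*
$$\mathbb E\mathcal R(T)\le C\,\frac{\sigma^2k}{\gamma b}\sqrt{\log\Big(m+\frac R\gamma\Big)}\,\log T+C_* .\tag{2}$$
*Here $C_*$ is independent of $T$ and of the adversary. It depends on $(d,k,m,R,\gamma,\chi,\sigma)$, an upper bound on $b$, and a lower bound on $\min_{j\in S}|\theta_j^*|$.*

The first branch of (1) is the $\mathcal O(k\log(dT))$ bound, and it holds however small the individual coefficients are. The second branch covers arbitrarily weak signals. For fixed $m$, $d\ge T$ and $R\ge\gamma$, it is of order $\sigma\kappa(\kappa+\sqrt{k\log d})\sqrt T$. The corresponding term of Liu et al. (2020) is of order $\sigma\kappa^2\sqrt{kT\log d}$. Since $\mathcal R(T)\ge0$, both bounds hold with probability $1-\delta$ after division by $\delta$.

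**Theorem 3.** *Let $\Sigma=\gamma^2I$, $2\le k\le d$ and $b>0$. Let $\mathcal P$ be the set of vectors with $k$ nonzero entries and norm in $[b,2b]$.*

*(a) If all means are zero, then for every $T$ and every policy,*
$$\sup_{\theta^*\in\mathcal P}\mathbb E\mathcal R(T)\ge\frac c{\sqrt L}\min\left\{\gamma bT,\ \frac{\sigma^2k}{\gamma b}\log\Big(\frac{ed}k+\frac{\gamma^2b^2T}{\sigma^2k}\Big)\right\}.$$

*(b) There are an i.i.d. adversary and a compact set $\mathcal P_0\subset\mathcal P$ such that*
$$\liminf_{T\to\infty}\ \inf_{\rm policies}\ \sup_{\theta^*\in\mathcal P_0}\frac{\mathbb E\mathcal R(T)}{\log T}\ge c\,\frac{\sigma^2k}{\gamma b}\sqrt{\log\Big(m+\frac{R^2}{k\gamma^2}\Big)} .$$

Two conclusions follow. First, *the rate is minimax optimal.* Fix $m,R,\gamma,\sigma,b$ and let $2\le k\le\sqrt d$. By (1), Lemma 3(a) and Theorem 3(a), the minimax regret over $\mathcal P$ is $\Theta(\min\{T,k\log(dT)\})$.

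Second, *the dependence on the perturbation is sharp.* The constant $C_*$ is bounded on $\mathcal P_0$, so (2) and Theorem 3(b) match up to a universal constant unless $m<R/\gamma<k$. In that range they differ by at most $C\sqrt{\log k}$. In particular, they match for all sufficiently small $\gamma$.

## 4 Conclusion

Against an adaptive perturbed adversary, a greedy polynomial-time algorithm attains the optimal regret $k\log(dT)$ and the optimal asymptotic dependence on small perturbations. Our results concern expected regret and uncensored Gaussian perturbations, and the tuning uses $\sigma$, $\gamma$ and $\chi$. We do not claim that the powers of $\kappa$ and $L$ in the finite-time bound (1) are optimal.

## Appendix

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. In round $t$, Lemmas 1 and 3 are applied conditionally on the past and on the current means. We write $z_t=\nu_t+\zeta_t$ for the decomposition in Lemma 1(a).

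**Fact 1.** We have $\phi(x)\le(1+x_+)(1-\Phi(x))$ for all $x$. For independent standard normals $g_1,\dots,g_m$,
$$\mathbb Ee^{\max_ig_i^2/4}\le\sqrt2\,m,\qquad \mathbb E\max_i|g_i|^8\le CL^4,\qquad \omega:=\mathbb E\max_ig_i\ge c\sqrt L .$$
Consequently $(\mathbb E\max_i|\langle x_i,v\rangle|^4)^{1/4}\le C\gamma\kappa\|v\|$ for each fixed $v$.

**Fact 2 (Burkholder, 1988).** Martingale differences $D_s$ in a Euclidean space satisfy $\mathbb E\|\sum_{s\le t}D_s\|^8\le Ct^4\max_s\mathbb E\|D_s\|^8$, with $C$ independent of the dimension.

**Fact 3 (van Trees; Gill and Levit, 1995).** Let $\vartheta$ have the product $\cos^2$ prior on a cube of side $2\epsilon$ in $\mathbb R^n$. In a regular model with Fisher information $\mathcal I(\vartheta)$, every estimator satisfies
$$\mathbb E\|\hat\vartheta-\vartheta\|^2\ge\frac{n^2}{\mathbb E\operatorname{tr}\mathcal I(\vartheta)+\pi^2n/\epsilon^2}.$$

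**Fact 4 (sparse packing and Fano; Rigollet and Hütter, 2023).** If $k\le d/8$, there are $M$ unit vectors with $k$ nonzero entries each, pairwise squared distances at least $1/2$, and $\log M\ge\frac k8\log(1+\frac d{2k})$. If $M\ge16$ laws $P_j$ satisfy $\mathrm{KL}(P_j\|P_0)\le\frac14\log M$ for some law $P_0$, then every test among them has average error at least $1/2$.

### Proof of Lemma 1

Define
$$\rho=\sqrt{w^\top\Sigma w},\qquad q=\Sigma w/\rho,\qquad g_i=\langle e_i,w\rangle/\rho,\qquad e_i'=e_i-g_iq.\tag{3}$$
The $g_i$ are standard normal, the $e_i'$ are $\mathcal N(0,\Sigma-qq^\top)$, and all of them are independent. Also $\|q\|\le\sqrt\chi\gamma$. The played arm $a$ is a function of $g=(g_1,\dots,g_m)$. So $\zeta=e_a'$ is $\mathcal N(0,\Sigma-qq^\top)$ and is independent of $\nu=\mu_a+g_aq$. This proves (a).

For (b), let $\|v\|=1$, so that $\operatorname{Var}\langle\zeta,v\rangle+\langle q,v\rangle^2\ge\gamma^2$. By independence, it suffices to bound the density of either $\langle\zeta,v\rangle$ or $\langle\nu,v\rangle$. If $\operatorname{Var}\langle\zeta,v\rangle\ge\gamma^2/2$, the first density is at most $1/\gamma$.

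Otherwise $|\langle q,v\rangle|\ge\gamma/\sqrt2$. Put $p_i(u)=\mathbb P(a=i\mid g_i=u)$. The density of $\langle\nu,v\rangle$ at $x$ is
$$\frac1{|\langle q,v\rangle|}\sum_i\phi(u_i)p_i(u_i),\qquad u_i=\frac{x-\langle\mu_i,v\rangle}{\langle q,v\rangle}.$$
Since $p_i$ is nondecreasing, $p_i(u)(1-\Phi(u))\le\mathbb P(a=i)$. By Fact 1, a term with $u_i\le\sqrt{2\log m}$ is at most $(1+\sqrt{2\log m})\mathbb P(a=i)$. Every other term is at most $1/(m\sqrt{2\pi})$. The density is therefore at most $\sqrt2(1.4+\sqrt{2\log m})/\gamma\le3\sqrt L/\gamma$.

Finally, a variable with density at most $M$ has second moment at least $1/(12M^2)$. ∎

### Proof of Theorem 1

*One direction.* Fix a unit vector $y$. By Lemma 1(b), conditionally on the past,
$$\mathbb E\exp\big(-\langle z_s,y\rangle^2/(64\alpha)\big)\le\sqrt{576\pi L\alpha/\gamma^2}.$$
Iterating and applying Markov's inequality gives
$$\mathbb P(\|X^\top y\|^2\le32\alpha t)\le(576\pi e\,2^{-14})^{t/2}\le e^{-t/2}.$$

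*A lattice.* Let $h=c_0/(L\Lambda_t)$, with $c_0\le1/2$ chosen below, and set $c_1=c_0/16$. The set $\mathcal N=\{y\in h\mathbb Z^d:\|y\|_1\le4\Lambda_t\}$ has at most $(2d+1)^{4\Lambda_t/h}\le e^{t/4}$ points. So with probability at least $1-e^{-t/4}$,
$$\|X^\top y\|^2\ge32\alpha t\|y\|^2\quad\text{for all }y\in\mathcal N.\tag{4}$$

*The diagonal.* Apply Chernoff's bound, using Fact 1 and the conditional bound $\mathbb E\exp(\zeta_{s,j}^2/(4\chi\gamma^2))\le\sqrt2$. Outside an event of probability $(d+1)e^{-t/2}\le e^{-t/4}$,
$$\sum_{s\le t}\|\nu_s\|^2\le C\gamma^2\kappa^2t,\qquad\max_j\sum_{s\le t}\zeta_{s,j}^2\le4\chi\gamma^2t.\tag{5}$$
This gives the trace bound.

*Rounding.* Assume (4) and (5), and let $\|v\|=1$ and $\|v\|_1\le\Lambda_t$. Round the coordinates of $v$ independently and without bias to adjacent multiples of $h$, obtaining $\tilde v$. Over the rounding, $\mathbb E\|\tilde v\|_1=\|v\|_1$ and $\operatorname{Var}\tilde v_j\le\min\{h^2/4,h|v_j|\}$. By (5),
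$$\mathbb E\|X^\top\tilde v\|^2-\|X^\top v\|^2=\sum_j(XX^\top)_{jj}\operatorname{Var}\tilde v_j\le C\gamma^2t(h^2\kappa^2+h\Lambda_t).$$
Since $\kappa\le\Lambda_t$, this is at most $\alpha t$ for small enough $c_0$.

Each of the following three statements fails with probability at most $1/4$:
$$\langle\tilde v,v\rangle\ge\tfrac12,\qquad\|\tilde v\|_1\le4\Lambda_t,\qquad\|X^\top\tilde v\|^2\le4(\|X^\top v\|^2+\alpha t).$$
The first uses Chebyshev's inequality and $h\le1/2$. The other two use Markov's inequality. Some $\tilde v$ therefore satisfies all three, and (4) gives $8\alpha t\le4(\|X^\top v\|^2+\alpha t)$. ∎

### Proof of Lemma 2

We drop the subscript $t$ from $\lambda,\tau,W,N$.

*The noise.* Write $X\eta=\psi+u$, where
$$\psi=\sum_{s\le t}\big(\nu_s+(\zeta_s)_S\big)\eta^s,\qquad u=\sum_{s\le t}(\zeta_s)_{S^c}\,\eta^s .$$
Facts 1 and 2 give
$$\mathbb E\|\psi\|^8\le C(\sigma^2\gamma^2Kt)^4.\tag{6}$$
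Let $V=\chi\sigma^2\gamma^2$. For $x^2V\le1/2$, the conditional expectation of $e^{x\zeta_{s,j}\eta^s}$ is at most $(1-x^2V)^{-1/2}\le e^{x^2V}$. The choice $x=\pm2\sqrt{\ell_t/(tV)}$ is allowed because $t\ge8\ell_t$. It yields $\mathbb P(\|u\|_\infty>\lambda/2)\le2de^{-4\ell_t}\le t^{-2}$.

Let $\mathcal G_t$ be the event that the conclusions of Theorem 1 hold, $\|u\|_\infty\le\lambda/2$, and $\|\psi\|\le\lambda\Lambda_t/10$. We have $\lambda^2\Lambda_t^2\ge c\sigma^2\gamma^2t^2/L$. Markov's inequality for $\|\psi\|^4$ then gives $\mathbb P(\mathcal G_t^c)\le C(KL/t)^2$. From now on we work on $\mathcal G_t$.

*One stage.* Let $S_-=\{j\in S:|\theta_j^*|\le2\tau\}$ and $S_+=S\setminus S_-$. The misclassified coordinates at stage $n$ form the set $B_n=(J_n\setminus S)\cup(S_+\setminus J_n)$. With $\Delta=\hat\theta_n-\theta^*$, first-order optimality gives
$$\|X^\top\Delta\|^2\le\langle\psi,\Delta\rangle+\langle u,\Delta\rangle+\lambda\sum_{j\notin J_n}\big(|\theta_j^*|-|\hat\theta_{n,j}|\big).$$
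Coordinate $j$ contributes to the last two terms at most:

- $-\lambda|\Delta_j|/2$ if $j\notin S\cup J_n$;
- $\lambda|\Delta_j|$ if $j\in B_n$;
- $\lambda\min\{|\theta_j^*|,|\Delta_j|\}$ if $j\in S_-$;
- $0$ if $j\in S_+\cap J_n$.

Hence
$$\|X^\top\Delta\|^2+\frac\lambda2\|\Delta_{(S\cup J_n)^c}\|_1\le\|\psi\|\|\Delta\|+\lambda\|\Delta_{B_n}\|_1+\lambda\min\{W,\|\Delta_{S_-}\|_1\}.\tag{7}$$
The sets $B_n$ and $S_-$ are disjoint subsets of $S\cup J_n$, so (7) implies
$$\|\Delta\|_1\le\big(2\|\psi\|/\lambda+3\sqrt{k+|B_n|}\big)\|\Delta\|.\tag{8}$$

*Contraction.* As in Zhang (2010), each stage reduces the bound on the number of mistakes. Put $\epsilon=\|\psi\|/\lambda+\sqrt{2W/\tau}$, which is at most $\|\psi\|/\lambda+2\sqrt k$. We claim that
$$\sqrt{|B_n|}\le\epsilon+2^{1-n}\sqrt k.\tag{9}$$
This holds for $n=1$. If it holds for $n$, then the factor in (8) is at most $5\|\psi\|/\lambda+12\sqrt k\le\Lambda_t$. Theorem 1 and (7) give
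$$\alpha t\|\Delta\|^2\le\big(\|\psi\|+\lambda\sqrt{|B_n|}\big)\|\Delta\|+\lambda W.$$
Solving this inequality with $\alpha t=2\lambda/\tau$, we get
$$\|\Delta\|/\tau\le\tfrac12\big(\epsilon+\sqrt{|B_n|}\big)\le\epsilon+2^{-n}\sqrt k.$$
Every $j\in B_{n+1}$ has $|\Delta_j|>\tau$. Thus $\sqrt{|B_{n+1}|}\le\|\Delta\|/\tau$, which completes the induction.

At the last stage $2^{-N}\le1/(2\ell_t)$, so
$$\|\theta^{t+1}-\theta^*\|\le\frac{2\|\psi\|}{\alpha t}+\sqrt{2\tau W}+\frac{\tau\sqrt k}{2\ell_t}.$$
The lemma follows from (6) and $\tau^2=C\sigma^2L^2\ell_t/(\gamma^2t)$. ∎

### Proof of Lemma 3

Let $\delta_i=\langle x_i,\Delta\rangle$ and $\delta=\max_i|\delta_i|$. The regret is at most $2\delta$, and also at most $2\max_i|\langle x_i,\theta^*\rangle|$. Fact 1 gives (a). If $\|\Delta\|>b/(8\sqrt\chi)$, then (b) follows from (a).

Assume now that $\|\Delta\|\le b/(8\sqrt\chi)$, and use the notation (3). Then $\rho\ge\gamma b/2$ and $|\langle q,\Delta\rangle|\le\rho/4$. Define $h_i$ and $D_i$ by
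$$\langle x_i,w\rangle-\max_{j\ne i}\langle x_j,w\rangle=\rho(g_i-h_i),\qquad D_i=\langle\mu_i+e_i'+h_iq,\Delta\rangle .$$
Neither depends on $g_i$. Almost surely, arm $i$ is played exactly when $g_i>h_i$. Moreover,
$$\delta_i=D_i+\langle q,\Delta\rangle(g_i-h_i).\tag{10}$$
Since $|h_i|\le2R/\gamma+\max_j|g_j|$, we have $\mathbb ED_i^2\le C\gamma^2\kappa^2\|\Delta\|^2$.

*A mistake requires a near tie.* Suppose the played arm $a$ differs from the optimal arm $a^*$. Let $i\in\{a,a^*\}$ have the larger $|\delta_i|$. The nonnegative numbers $\langle x_{a^*}-x_a,\theta^*\rangle$ and $\langle x_a-x_{a^*},w\rangle$ sum to $\delta_a-\delta_{a^*}\le2|\delta_i|$. For either value of $i$, the second number is at least $\rho|g_i-h_i|$. So the regret is at most
$$2\delta\,\mathbf 1\{\delta>\rho/A\}+\sum_i2|\delta_i|\,\mathbf 1_{E_i},\qquad E_i=\big\{\rho|g_i-h_i|\le2|\delta_i|\le2\rho/A\big\}.$$

*One arm.* Let $\mathbb E_i$ denote integration over $g_i$ alone. On $E_i$, (10) gives $|\delta_i-D_i|\le|\delta_i|/2$. Hence $|\delta_i|\le2|D_i|$ and $|g_i-h_i|\le\min\{2/A,4|D_i|/\rho\}$. Let $\bar\phi_i$ be the maximum of $\phi$ on $[h_i-2/A,h_i+2/A]$. Then
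$$\mathbb E_i\big[2|\delta_i|\mathbf 1_{E_i}\big]\le32D_i^2\bar\phi_i/\rho .$$

Note that $A\ge2$. If $|h_i|>A+1$, then $\bar\phi_i\le e^{-A^2/2}\le1/(m\kappa^4)$.

If $|h_i|\le A+1$, then $\phi\ge e^{-8}\bar\phi_i$ on this interval. An affine function with endpoint values $D,D'$ has mean square $(D^2+DD'+D'^2)/3\ge D^2/4$. Applying this to (10) on $[h_i,h_i+2/A]$ gives
$$\mathbb E_i[\delta_i^2;\,a=i]\ge e^{-8}\bar\phi_iD_i^2/(2A).$$

*Summing over arms.* The two cases give
$$\sum_i\mathbb E\big[2|\delta_i|\mathbf 1_{E_i}\big]\le\frac{CA}\rho\,\mathbb E\langle z,\Delta\rangle^2+\frac{C\gamma^2\|\Delta\|^2}{\rho\kappa^2}.$$
By Lemma 1(b) and $\kappa^2\ge L$,
$$\gamma^2\|\Delta\|^2/\kappa^2\le108\,\mathbb E\langle z,\Delta\rangle^2.\tag{11}$$
Therefore
$$\operatorname{reg}(w)\le\frac{CA}\rho\,\mathbb E\langle z,\Delta\rangle^2+2\,\mathbb E[\delta;\,\delta>\rho/A].$$
Both terms are at most $CA\,\mathbb E\delta^2/\rho$, so Fact 1 gives (b). Under the hypothesis of (c), the last term is at most $2A^3\mathbb E\delta^4/\rho^3\le CA\gamma^2\|\Delta\|^2/(\rho\kappa^2)$. Then (11) gives (c). ∎

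### Proof of Theorem 2

Write $\Delta_t=\theta^{t+1}-\theta^*$.

**Bound (1).** By Lemma 3(a), the first $T_e$ rounds and the events $\mathcal G_t^c$ together cost at most
$$C\gamma\kappa b\Big(T_e+\sum_{t\ge T_e}(KL/t)^2\Big)\le C\gamma\kappa bT_e.$$

For $t\le T$ we have $\tau_t\le\bar\tau/\sqrt t$, where $\bar\tau^2=C\sigma^2L^2\ell_T/\gamma^2$. Following Liu and Song (2025), we sum over time one coordinate at a time:
$$\sum_{t\le T}\tau_tW_t\le\sum_{j\in S}|\theta_j^*|\sum_{t\le4\bar\tau^2/|\theta_j^*|^2}\frac{\bar\tau}{\sqrt t}\le4k\bar\tau^2 .$$
Lemma 2 now gives
$$\sum_{T_e\le t<T}\mathbb E[\|\Delta_t\|^2;\mathcal G_t]\le C\frac{\sigma^2L^2}{\gamma^2}\big(k\ell_T+\kappa^2\log T\big),$$
and Lemma 3(b) yields the first branch.

Since $W_t\le2k\tau_t$, Lemma 2 also gives $\mathbb E[\|\Delta_t\|;\mathcal G_t]\le C(\sigma L/\gamma)\sqrt{(k\ell_T+\kappa^2)/t}$. Lemma 3(a) yields the second branch.

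**Bound (2).** Starred constants may depend on the quantities listed in the theorem. For $t\ge C_*$ we have $t\ge T_e$, $S_-=\emptyset$, $\ell_t>2\sqrt k$ and $\tau_t\le b/(8\sqrt\chi A\kappa^3)$. The earlier rounds and the events $\mathcal G_t^c$ cost at most $C_*$ in total.

For a small $c_*\le1/2$, let
$$\mathcal H_t=\mathcal G_t\cap\{\|\psi\|+\|X\eta\|\le c_*\lambda_t\}.$$
By Fact 2, $\mathbb P(\mathcal G_t\setminus\mathcal H_t)\le C_*\ell_t^{-4}$. By Lemma 2 with $W_t=0$, Lemma 3(b) and Cauchy–Schwarz, this event costs at most $C_*/(t\ell_t^2)$ in round $t+1$. These costs are summable.

*On $\mathcal H_t$ the estimator is least squares on $S$.* By (9), $B_N=\emptyset$, so $J_N=S$. Let $X_S$ consist of the rows of $X$ in $S$. Theorem 1 gives $X_SX_S^\top\succeq\alpha tI$. Let $\theta^\circ$ be the least squares solution supported on $S$. The vector $X(Y-X^\top\theta^\circ)$ vanishes on $S$, and for small enough $c_*$ its norm is at most
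$$\big(1+\operatorname{tr}(XX^\top)/(\alpha t)\big)\|X\eta\|<\lambda_t .$$
So $\theta^\circ$ is the unique minimizer at the last stage. Thus $\Delta_t$ is supported on $S$, where it equals $(X_SX_S^\top)^{-1}X_S\eta$, and $\|\Delta_t\|\le\tau_t$.

Lemma 3(c) now applies. Since $A\le C\sqrt{\log(m+R/\gamma)}$, it remains to prove
$$\sum_{C_*\le t<T}\mathbb E[\langle z_{t+1},\Delta_t\rangle^2;\mathcal H_t]\le2\sigma^2k\log T+C_* .\tag{12}$$

*Prediction error.* We use the recursion of Lai and Wei (1982) in $\mathbb R^S$. Set
$$y_t=(z_t)_S,\quad U_t=I+\sum_{s\le t}y_sy_s^\top,\quad\xi_t=\sum_{s\le t}y_s\eta^s,\quad\tilde\Delta_t=U_t^{-1}\xi_t,\quad f_t=y_{t+1}^\top U_t^{-1}y_{t+1}.$$
The Sherman–Morrison formula gives
$$\mathbb E\,\xi_{t+1}^\top U_{t+1}^{-1}\xi_{t+1}=\mathbb E\left[\xi_t^\top U_t^{-1}\xi_t-\frac{\langle y_{t+1},\tilde\Delta_t\rangle^2}{1+f_t}+\frac{\sigma^2f_t}{1+f_t}\right].$$
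Also $f_t/(1+f_t)\le\log\det U_{t+1}-\log\det U_t$. Telescoping and Jensen's inequality give
$$\sum_{t<T}\mathbb E\frac{\langle y_{t+1},\tilde\Delta_t\rangle^2}{1+f_t}\le\sigma^2\,\mathbb E\log\det U_T\le\sigma^2k\log(1+C_*T).$$
On $\mathcal H_t$ we have $\tilde\Delta_t=(I-U_t^{-1})\Delta_t$ and $U_t\succeq(1+\alpha t)I$. Hence
$$\langle y_{t+1},\Delta_t\rangle^2\le\frac{2\langle y_{t+1},\tilde\Delta_t\rangle^2}{1+f_t}+\frac{2\|y_{t+1}\|^4\tau_t^2}{\alpha t}+\frac{2\|y_{t+1}\|^2\tau_t^2}{(\alpha t)^2}.$$
The last two terms have expectation at most $C_*\ell_t/t^2$, which is summable. This proves (12). ∎

### Proof of Theorem 3

The use of van Trees' inequality follows Goldenshluger and Zeevi (2013), and pairing it with Fano's inequality follows Liu and Song (2025). In all our instances the context tuples are i.i.d. and independent of $\theta^*$. So $\bar z_t$, the conditional mean of $z_t$ given the learner's history before round $t$, is a function of that history alone.

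*A reduction to estimation.* Let $n=k-1$ and $\theta^*=(b,\vartheta,0)$, where $\vartheta$ has the prior of Fact 3 on a cube $Q\subset\mathbb R^n$. A prime denotes restriction to coordinates $2,\dots,k$. Put $F(\vartheta)=\mathbb E\max_i\langle x_i,\theta^*\rangle$, and suppose that $\nabla^2F\succeq\beta I$ on $Q$.

The conditional regret $F(\vartheta)-\langle\bar z_t,\theta^*\rangle$ is nonnegative and $\beta$-strongly convex on $Q$. It is therefore at least $\frac\beta2\|\vartheta-\hat\vartheta_t\|^2$, where its minimizer $\hat\vartheta_t$ over $Q$ is a function of the history. The parameter enters the likelihood only through the Gaussian rewards, so the score is $\sum_{s<t}z_s'\eta^s/\sigma^2$. By Fact 3, the Bayes regret $\mathcal B_t$ of round $t$ satisfies
$$\mathcal B_t\ge\frac{\beta n^2/2}{\sigma^{-2}\sum_{s<t}\mathbb E\|z_s'\|^2+\pi^2n/\epsilon^2}.\tag{13}$$

**Part (a).** Put $t_0=\sigma^2k/(\gamma^2b^2)$. Take $Q=[-\epsilon,\epsilon]^n$ with $\epsilon=b/\sqrt n$. Here $F(\vartheta)=\gamma\omega\sqrt{b^2+\|\vartheta\|^2}$, so we may take $\beta=\gamma\omega/(3b)$. Also $\mathbb E\|z_s'\|^2\le CLn\gamma^2$. Thus (13) gives
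$$\sum_{t\le T}\mathcal B_t\ge\frac{c\gamma b}{\sqrt L}\sum_{t\le T}\frac1{1+(t-1)/t_0}\ge\frac{c\gamma b}{\sqrt L}\,t_0\log(1+T/t_0).\tag{14}$$

Next suppose that $d/k$ exceeds a large constant. Take $\theta^*=bu$, with $u$ uniform on the packing of Fact 4. Since $\langle\bar z_t,v\rangle\le\gamma\omega\|v\|$ for all $v$, the vector $\hat u=\bar z_t/(\gamma\omega)$ has norm at most one. The conditional regret is
$$\gamma\omega b\,(1-\langle\hat u,u\rangle)\ge\tfrac12\gamma\omega b\,\|\hat u-u\|^2 .$$
The law of the history has KL divergence at most $C(t-1)Lk/t_0$ from its law under $\theta^*=0$. By Fact 4, $\mathbb E\|\hat u-u\|^2\ge1/16$ whenever $t-1\le ct_0\log(ed/k)/L$. The worst-case regret is thus at least
$$\frac{c\gamma b}{\sqrt L}\min\{T,\ t_0\log(ed/k)\}.\tag{15}$$
For bounded $d/k$, (15) already follows from (14). Averaging (14) and (15) proves (a).

**Part (b).** The adversary makes one arm rarely optimal but very sensitive to $\vartheta$. Arms $i<m$ have mean zero. Arm $m$ has mean $(-h\gamma,\ \iota\,\mathbf s,\ 0)$, where $\mathbf s\in\{\pm1\}^n$ is a fresh uniform sign vector. Write $\gamma g_i$ for the first coordinate of $e_i$. Let $a^\circ$ be the arm with the largest first coordinate, and let $p=\mathbb P(a^\circ=m)$.

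Put $H=R^2/(2k\gamma^2)$. If $H<m^4$, take $h=\iota=0$. Otherwise take $h=\sqrt{\frac12\log H}$ and $\iota^2=\gamma^2/p$. In the second case, a Gaussian change of measure and Cauchy–Schwarz give $1/m\le\sqrt{pe^{h^2}}$. So $p\ge1/H$, and the mean of arm $m$ has squared norm at most $k\gamma^2H\le R^2$. In both cases,
$$\mathbb E\|x'_{a^\circ}\|^2=n(\gamma^2+p\iota^2)\le2n\gamma^2.\tag{16}$$

*Curvature.* The function $\Psi(y)=\mathbb E\max_i(y_i+g_i)$ is convex and smooth, with bounded derivatives. At $y^0=(0,\dots,0,-h)$ it has $\partial_i^2\Psi=\mathbb E[g_i;a^\circ=i]\ge0$. Moreover,
$$F(\vartheta)=\gamma b\,\mathbb E\,\Psi\big(y^0+(\langle x_i',\vartheta\rangle)_{i\le m}/(\gamma b)\big).$$
The $x_i'$ are independent and centered, so
$$\nabla^2F(0)=\frac1{\gamma b}\sum_i\mathbb E[g_i;a^\circ=i]\ \mathbb E[x_i'x_i'^\top].$$
In the first case this equals $(\gamma\omega/b)I$. In the second case, the average $\bar g$ of the $g_i$ is independent of $a^\circ$, so
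$$\mathbb E[g_m;a^\circ=m]=\mathbb E[g_m-\bar g;a^\circ=m]\ge ph/2 .$$
This gives $\nabla^2F(0)\succeq(\gamma h/2b)I$. By continuity, in both cases (13) holds on $Q=[\epsilon,3\epsilon]^n$ for all small $\epsilon$, with
$$\beta=\frac{c\gamma}b\sqrt{\log(m+2H)} .$$

*Information.* Let $G$ be the gap between the two largest first coordinates. If $a_s\ne a_s^\circ$, the regret of round $s$ is at least $bG-6\epsilon\sqrt n\max_i\|x_i'\|$. For every $y>0$, therefore,
$$\mathbb P(a_s\ne a_s^\circ)\le\mathbb P(G\le y)+\frac{\mathcal B_s+6\epsilon\sqrt n\,\mathbb E\max_i\|x_i'\|}{by}.$$
We may assume that $\sum_{s\le T}\mathcal B_s\le\log^2T$, since otherwise the claimed bound holds for large $T$. Choose $y$ small, then $\epsilon$ small, then $T$ large, all independently of the policy. For every $t\in[\sqrt T,T]$ we obtain
$$\frac1t\sum_{s<t}\mathbb P(a_s\ne a_s^\circ)\le\frac{(n\gamma^2)^2}{\mathbb E\max_i\|x_i'\|^4}.$$
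By (16) and Cauchy–Schwarz, $\sum_{s<t}\mathbb E\|z_s'\|^2\le3n\gamma^2t$. For large $T$, (13) then gives $\mathcal B_t\ge\beta\sigma^2n/(8\gamma^2t)$. Summing over $\sqrt T\le t\le T$ proves (b) with $\mathcal P_0=\{b\}\times Q\times\{0\}$. ∎
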